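\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\bgap}{b_{\mathrm{gap}}}
\newcommand{\Hent}{H_{\mathrm{ent}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\alg}{\texttt{UOpt-RPGPD}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\llnp}{llnp}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof and a Correction of the Uniform PAC Guarantee\\ for a Policy Gradient Primal-Dual Algorithm}
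\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the uniform probably approximate correctness (Uniform-PAC) theorem of \citet{kitamura} for a primal-dual algorithm in online constrained Markov decision processes (CMDPs).
We give a short, self-contained proof that the unmodified algorithm is Uniform-PAC for every schedule that the theorem allows.
Our bound improves the first term of the original one and has one additional term.
Such a term is necessary: a two-action example shows that the original bound is false for some allowed schedules.
On two thirds of the parameter range the additional term is dominated, and the original bound follows.
With the best schedule we obtain $\tO(\varepsilon^{-5})$ mistakes and $\tO(K^{4/5})$ strong regret, in place of $\tO(\varepsilon^{-7})$ and $\tO(K^{6/7})$.
\end{abstract}

\section{Introduction}

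This paper concerns online CMDPs, in which an agent learns to maximize a return under constraints on other returns, without knowing the transition kernel \citep{efroni}.
A Uniform-PAC guarantee \citep{dann} bounds the number of episodes with error above $\varepsilon$, for all $\varepsilon$ at once.
\citet{kitamura} stated the first such guarantee for CMDPs.
Their algorithm, \alg, uses a learning rate of order $k^{-\alpha_\eta}$ and a regularization coefficient of order $k^{-\alpha_\tau}$ in episode $k$.

Their analysis counts inaccurate value estimates by the ``nice episode'' technique and converts the count to a regret bound.
It then inserts that bound in a recursion with varying coefficients and converts back to a count.
The recursion also omits the motion of the regularized saddle point from one episode to the next.
We therefore ask:
\begin{center}
\emph{Which Uniform-PAC bound does this algorithm satisfy, and is there a direct proof?}
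\end{center}

We bound the error of every iterate with a single recursion.
To study episode $K$, we freeze the regularization at its value in that episode, as \citet{zuo} do for a related algorithm.
The main observation is that \emph{the excess entropy regularization of earlier episodes is a nonnegative reward bonus, just like the exploration bonus}.
One change-of-measure inequality handles both and charges only their second moments.
Squared exploration bonuses add up to a harmonic series, so nice episodes and both conversions become unnecessary.

The original statement cannot be proved in full, because it is false (Theorem~\ref{thm:lower}).
We prove a corrected statement on the whole parameter range (Theorem~\ref{thm:main}), and it implies the original bound whenever $3\alpha_\eta+2\alpha_\tau\le 5/2$.
Table~\ref{tab} compares the rates, and Appendix~\ref{app:related} discusses earlier work.

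\begin{table}[t]
\centering\small
\caption{Exponent of $1/\varepsilon$ in the mistake bound of \alg. The first schedule is the one in the experiments of \citet{kitamura}, and the fourth is the one in their Corollary 4.2.}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$(\alpha_\eta,\alpha_\tau)$ & $(0.53,0.4)$ & $(3/5,1/5)$ & $(5/7,1/7)$ & $(11/14,1/7)$ & $(0.79,0.2)$\\
\midrule
Originally stated & $200/3$ & $20$ & $28/3$ & $7$ & $200/29$\\
Upper bound (Theorem~\ref{thm:main}) & $200/13$ & $\mathbf{5}$ & $7$ & $14$ & $100$\\
Lower bound (Theorem~\ref{thm:lower}) & -- & -- & -- & -- & $25/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$.
The symbol $\tO$ hides polylogarithmic factors, whose constants and degrees may depend on $(\alpha_\eta,\alpha_\tau)$.
The Euclidean norm is $\|\cdot\|$.

\paragraph{Constrained Markov Decision Processes.}
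There are $X$ states, $A$ actions, a horizon $H$, a fixed initial state $x_1$, and transition kernels $P_h(\cdot\mid x,a)$.
The rewards $r^n_h(x,a)\in[0,1]$ describe the objective for $n=0$ and the constraints for $1\le n\le N$.
The thresholds are $b\in[0,H]^N$.
We put $(P_hV)(x,a)=\sum_yP_h(y\mid x,a)V(y)$.

\paragraph{Policies and Values.}
For a Markov policy $\pi$, put $(\pi_hQ)(x)=\sum_a\pi_h(a\mid x)Q(x,a)$, and let $\E_\pi$ average over a trajectory $(x_h,a_h)_{h\le H}$ generated by $\pi$ and $P$. Define
\[
R^n=\sum_h r^n_h(x_h,a_h),\qquad S^\pi=-\sum_h\ln\pi_h(a_h\mid x_h),\qquad V^n(\pi)=\E_\pi R^n .
\]
Without a superscript, $R$ and $V(\pi)$ are the vectors with coordinates $1\le n\le N$.

\subsection{Learning Problem Setup}

The learner knows the rewards but not $P$.
In episode $k$ it plays $\pi^k$ and observes one trajectory $(x^k_h,a^k_h)_{h\le H}$.
Let $\pi^\star$ maximize $V^0(\pi)$ subject to $V(\pi)\ge b$.

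\begin{assumption}[Slater Point]\label{ass}
For some $\bgap\in(0,H]$ and some unknown policy $\pi_{\mathrm{safe}}$, we have $V^n(\pi_{\mathrm{safe}})\ge b^n+\bgap$ for $1\le n\le N$.
\end{assumption}

\subsection{Performance Measure}

The error in episode $k$ covers both the optimality gap and the constraint violations:
\[
\err_k=\max\bigl\{0,\;V^0(\pi^\star)-V^0(\pi^k),\;b^1-V^1(\pi^k),\dots,b^N-V^N(\pi^k)\bigr\}.
\]
Thus $\sum_{k\le K}\err_k$ bounds the strong (cancellation-free) regret for the objective and for the constraints.

\begin{definition}[Uniform-PAC]
Let $F$ depend only on $X,A,H,N,1/\bgap,1/\varepsilon,\ln(1/\delta)$, with polynomial growth.
An algorithm is Uniform-PAC with bound $F$ if, with probability at least $1-\delta$, we have $\#\{k:\err_k>\varepsilon\}\le F$ for all $\varepsilon>0$.
\end{definition}

\citet{kitamura} count the two kinds of mistakes separately, which changes $F$ by at most a factor of two.

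\section{The UOpt-RPGPD Algorithm}

This section recalls the algorithm of \citet{kitamura}.

\paragraph{Regularized Lagrange Function.}
For $\tau>0$ and $\lambda\in\R^N_+$, let
\[
L_\tau(\pi,\lambda)=\E_\pi\bigl[R^0+\lambda\cdot(R-b)+\tau S^\pi\bigr]+\tfrac{\tau}{2}\|\lambda\|^2 .
\]

\paragraph{Exploration Bonus.}
Let $n^k_h(x,a)$ and $\bar P^k_h(\cdot\mid x,a)$ be the visit counts and empirical transitions after $k$ episodes, with $\bar P^k_h=0$ at unvisited pairs.
With $\llnp(t)=\ln\ln\max\{t,e\}$ and $n=n^k_h(x,a)$, set\footnote{The sum covers both terms, as the appendix of \citet{kitamura} specifies. That appendix also caps $\phi$ at $1$. This does not change the algorithm, since the truncation in \eqref{eq:eval} is active whenever $\phi\ge1$.}
\[
\beta^k_h(x,a)=\sum_y\Bigl(2\sqrt{\bar P^k_h(y\mid x,a)}\,\phi+5\phi^2\Bigr),
\qquad
\phi^2=\frac{2\llnp(2n)+2\ln(48X^2AH/\delta)}{\max\{n,1\}} .
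\]

\paragraph{Schedules and Updates.}
Let $\eta_k=(k+3)^{-\alpha_\eta}$ and $\tau_k=(k+3)^{-\alpha_\tau}$.
Start from the uniform policy $\pi^1$ and $\lambda^1=0$.
In episode $k$, put $\sigma_0=\tau_k$, $\sigma_n=0$ for $n\ge1$, and $c_n=1+\sigma_n\ln A$.
For $0\le n\le N$, compute backwards from $\tV^{k,n}_{H+1}=0$
\begin{equation}\label{eq:eval}
\tQ^{k,n}_h=\min\bigl\{r^n_h+c_nH\beta^k_h+\bar P^k_h\tV^{k,n}_{h+1},\;c_n(H-h+1)\bigr\},
\qquad
\tV^{k,n}_h=\pi^k_h\bigl(\tQ^{k,n}_h-\sigma_n\ln\pi^k_h\bigr).
\end{equation}
With $\tQ^k=\tQ^{k,0}+\sum_{n\ge1}\lambda^{k,n}\tQ^{k,n}$, the updates are
\begin{align}
\pi^{k+1}_h(\cdot\mid x)&\propto\pi^k_h(\cdot\mid x)^{1-\eta_k\tau_k}\exp\bigl(\eta_k\tQ^k_h(x,\cdot)\bigr),\label{eq:pi}\\
\lambda^{k+1,n}&=\clip_k\bigl[\lambda^{k,n}-\eta_k\bigl(\tV^{k,n}_1(x_1)-b^n+\tau_k\lambda^{k,n}\bigr)\bigr],\label{eq:lam}
\end{align}
where $\clip_k$ is the projection onto $[0,H(1+\tau_k\ln A)/\bgap]$.

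\section{Uniform-PAC Analysis}

Throughout the paper,
\begin{equation}\label{eq:range}
0<\alpha_\tau<\tfrac12<\alpha_\eta<1,\qquad \gamma:=1-\alpha_\eta-\alpha_\tau>0,\qquad
k^\star:=\Bigl(\frac{24}{\gamma}\ln\frac{12}{\gamma}\Bigr)^{1/\gamma}.
\end{equation}
Theorem 4.1 of \citet{kitamura} asserts, on this whole range, the Uniform-PAC bound\footnote{Their second term is printed with $\bgap$. We write $\min\{\bgap,1\}$, which is what the last step of their proof derives.}
\begin{equation}\label{eq:orig}
\tO\biggl(\Bigl(\frac{(1+N)X\sqrt A\,H^7}{\bgap^2\varepsilon^2}\Bigr)^{\frac1{\alpha_\eta-1/2}}\biggr)
+\tO\biggl(\Bigl(\frac{H}{\min\{\bgap,1\}\varepsilon}\Bigr)^{\frac1{\alpha_\tau}}\biggr)+k^\star .
\end{equation}
Our main result is the following. Put $\ell_K=\ln(48XAHK/\delta)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} and \eqref{eq:range} hold, and let $\delta\in(0,1]$.
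With probability at least $1-\delta$, \alg{} satisfies, for every $K\ge k^\star$,
\begin{equation}\label{eq:last}
\err_K\lesssim(1+\ln A)\biggl(
\frac{(1+N)X\sqrt A\,H^4\ell_K}{\bgap K^{(\alpha_\eta-\alpha_\tau)/2}}
+\frac{H}{\min\{\bgap,1\}K^{\alpha_\tau}}
+\frac{\sqrt{1+N}\,H^3}{\bgap K^{\gamma}}\biggr).
\end{equation}
In particular, it is Uniform-PAC with
\[
F=\tO\Biggl(
\underbrace{\Bigl(\frac{(1+N)X\sqrt A\,H^4}{\bgap\varepsilon}\Bigr)^{\frac2{\alpha_\eta-\alpha_\tau}}}_{\mathrm{(i)}}
+\underbrace{\Bigl(\frac{H}{\min\{\bgap,1\}\varepsilon}\Bigr)^{\frac1{\alpha_\tau}}}_{\mathrm{(ii)}}
+\underbrace{\Bigl(\frac{\sqrt{1+N}\,H^3}{\bgap\varepsilon}\Bigr)^{\frac1\gamma}}_{\mathrm{(iii)}}
\Biggr)+k^\star .
\]
\end{theorem}

Appendix~\ref{app:main} contains the proof.
Term (i) accounts for exploration and step size, and (ii) for regularization bias.
The new term (iii) accounts for the motion of the saddle point.

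\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item The bound \eqref{eq:orig} holds for every schedule once $\tO(\mathrm{(iii)})$ is added. It holds with nothing added if $3\alpha_\eta+2\alpha_\tau\le5/2$.
\item For $(\alpha_\eta,\alpha_\tau)=(5/7,1/7)$, one may take $F=\tO\bigl(\bgap^{-7}(1+N)^{7/2}X^{7/2}A^{7/4}H^{21}\varepsilon^{-7}\bigr)$. This is at most the bound that \citet[Corollary 4.2]{kitamura} state for $(11/14,1/7)$.
\item For $(\alpha_\eta,\alpha_\tau)=(3/5,1/5)$, one may take $F=\tO(C_0^5\varepsilon^{-5})$, and the strong regret is $\tO(C_0K^{4/5})$, where $C_0=(1+N)X\sqrt A\,H^4/\bgap$.
\end{enumerate}
\end{corollary}

\begin{proof}
No error exceeds $H$, so we may assume $\varepsilon\le H$ and hence $\bgap\varepsilon\le H^2$.
Put $u=(1+N)X\sqrt A\,H^6/(\bgap\varepsilon)^2\ge1$.
Then $\mathrm{(i)}\le u^{2/(\alpha_\eta-\alpha_\tau)}$ and $\mathrm{(iii)}\le u^{1/(2\gamma)}$.
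The first exponent is below $1/(\alpha_\eta-1/2)$ because $\gamma>0$.
The second is at most $1/(\alpha_\eta-1/2)$ exactly when $3\alpha_\eta+2\alpha_\tau\le5/2$.
The other claims follow by substitution, using $1/\min\{\bgap,1\}\le H/\bgap$, and by summing \eqref{eq:last}.
\end{proof}

\section{A Counterexample to the Original Bound}

The exponent of $1/\varepsilon$ must grow like $1/\gamma$, as it does in (iii).

\begin{theorem}\label{thm:lower}
Fix $0<\gamma<1/20$, $\alpha_\tau=1/5$, $\alpha_\eta=4/5-\gamma$ and $\delta=1/4$.
There are arbitrarily small $\varepsilon>0$, each with a CMDP having $X=H=N=1$, $A=2$ and $\bgap=1/4$, such that the following holds.
With probability at least $1/2$, the optimality gap of \alg{} exceeds $\varepsilon$ in $\Omega(\varepsilon^{-1/(8\gamma)})$ episodes.
The implied constant depends only on $\gamma$.
\end{theorem}

On these instances \eqref{eq:orig} is $O(\varepsilon^{-8})$.
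It is therefore false for $\gamma<1/64$, for example at $(\alpha_\eta,\alpha_\tau)=(0.79,0.2)$.
In the example, the policy reacts late to a slowly rising multiplier, so the multiplier overshoots and causes a burst of overly cautious play.
The proof is in Appendix~\ref{app:lower}, and Theorem~\ref{thm:main} does not depend on it.

The step that fails in the original proof is the recursion for the potential $\Phi^k$.
Its one-step inequality compares both iterates $k$ and $k+1$ with the saddle point for $\tau_k$, whereas $\Phi^{k+1}$ is defined with the saddle point for $\tau_{k+1}$.

\section{Conclusion}

Treating excess regularization and optimism as one nonnegative bonus gives a direct proof that \alg{} is Uniform-PAC.
The same proof gives an error bound for every late iterate and a better rate for the best schedule.

\paragraph{Limitation and Future Work.}
We do not determine all schedules for which \eqref{eq:orig} is true.
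In particular, for $(11/14,1/7)$ we prove only $\tO(\varepsilon^{-14})$, and we do not refute $\tO(\varepsilon^{-7})$.
The exponents in (iii) and in Theorem~\ref{thm:lower} differ by a factor of eight.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Regularized Primal-Dual Algorithms.}
The regularized Lagrangian and the potential ``KL divergence plus squared dual distance'' are due to \citet{ding}.
\citet{kitamura} and \citet{muller} added exploration.
Lemmas~\ref{lem:saddle} and~\ref{lem:opt} below are versions of lemmas in \citet{kitamura}, and we prove them in full.
The closest later work is \citet{zuo}, who use a frozen terminal comparator to analyze decaying regularization and safety margins.
\citet{tran} obtain an $\tO(\varepsilon^{-6})$ last-iterate guarantee with parameters tuned to $\varepsilon$; estimation error enters their recursion linearly.
Faster rates are known for last iterates without exploration \citep{lu}, and for strong regret without a last-iterate guarantee \citep{stradi}.

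\paragraph{Proof Techniques.}
\citet{zhao} showed, in unconstrained problems, that optimism together with KL regularization leads to sums of squared bonuses.
Lemma~\ref{lem:com} is the Donsker--Varadhan inequality combined with the second-moment bound familiar from exponential weights.
Iterated-logarithm confidence bounds for Uniform-PAC come from \citet{dann}, and the threshold $k^\star$ comes from \citet{cai}.

\section{Notation for Proofs}

Put
\[
\Hent=H(1+\ln A),\qquad \Lambda=\Hent/\bgap\ge1,\qquad B=(1+N)H\Lambda,\qquad B_1=\sqrt{1+N}\,H\Lambda .
\]
Then $\Hent\le H\Lambda$, $0\le\lambda^{k,n}\le\Lambda$ and $0\le\tQ^k\le B$.
We abbreviate $\E_k=\E_{\pi^k}$ and $S^k=S^{\pi^k}$.
The expectation $\E_k$ is over a fresh trajectory, with all observed data held fixed. Finally, let
\[
W_k=\sum_h\min\{1,\beta^k_h(x_h,a_h)\},\qquad U_k=\E_kW_k^2\le H^2 .
\]

\section{Useful Lemmas}

\begin{lemma}[Change of Measure]\label{lem:com}
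Let $p\ll q$ be distributions on a finite set, let $Z\ge0$, and let $t>0$. Then
\[
\E_qZ-\E_pZ\le t\KL(p\|q)+\frac{\E_qZ^2}{2t}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $\ln y\le y-1$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\[
-\frac{\E_pZ}{t}-\KL(p\|q)=\E_p\ln\frac{q\,e^{-Z/t}}{p}\le\ln\E_qe^{-Z/t}\le-\frac{\E_qZ}{t}+\frac{\E_qZ^2}{2t^2}.\qedhere
\]
\end{proof}

\begin{lemma}[Saddle Point]\label{lem:saddle}
For $0<\tau\le1$, the function $L_\tau$ has a saddle point $(\pi_\tau,\lambda_\tau)$. It satisfies
\[
\tau\lambda_\tau=(b-V(\pi_\tau))_+,\qquad
\|\lambda_\tau\|_1\le\frac{H(1+\tau\ln A)}{\bgap},\qquad
V^0(\pi^\star)-V^0(\pi_\tau)\le\tau H\ln A .
\]
\end{lemma}
\begin{proof}
The occupancy measures $w_h(x,a)=\Pr_\pi(x_h=x,a_h=a)$ form a polytope.
On it each $V^n$ is linear, and $\E_\pi S^\pi=-\sum w_h(x,a)\ln\bigl(w_h(x,a)/\sum_{a'}w_h(x,a')\bigr)$ is continuous and concave by the log-sum inequality.
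In $\lambda\in\R_+^N$, the function $L_\tau$ is convex with unique minimizer $(b-V(\pi))_+/\tau\in[0,H/\tau]^N$.
A continuous concave--convex function on a product of compact convex sets has a saddle point, so existence and the first claim follow.

The first claim gives $\lambda_\tau\cdot(V(\pi_\tau)-b)\le0$.
Since $0\le\E_\pi S^\pi\le H\ln A$, the inequality $L_\tau(\pi,\lambda_\tau)\le L_\tau(\pi_\tau,\lambda_\tau)$ yields
\[
V^0(\pi)+\lambda_\tau\cdot(V(\pi)-b)\le V^0(\pi_\tau)+\tau H\ln A\qquad\text{for all }\pi .
\]
Take $\pi=\pi_{\mathrm{safe}}$ for the second claim and $\pi=\pi^\star$ for the third.
\end{proof}

\section{Proofs for Theorem~\ref{thm:main}}\label{app:main}

\subsection{Failure Events and Their Probabilities}

\begin{lemma}[Good Event]\label{lem:good}
With probability at least $1-\delta$, for all $k,K,h,x,a$,
\[
\mathrm{(a)}\ \ \|\bar P^k_h(\cdot\mid x,a)-P_h(\cdot\mid x,a)\|_1\le\beta^k_h(x,a),
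\qquad
\mathrm{(b)}\ \ \sum_{k\le K}U_k\lesssim H^2X^2A\,\ell_K^2 .
\]
\end{lemma}
\begin{proof}
(a) The claim is trivial at unvisited pairs.
Draw the successive next states of each $(h,x,a)$ in advance.
Fix $y$, let $p=P_h(y\mid x,a)$, and let $\bar p_n$ be the frequency of $y$ in the first $n$ draws.
Bernstein's inequality \citep[Theorem 2.10]{blm}, in the maximal form given by Doob's inequality, states that
\[
\Pr\Bigl(\max_{n\le m}n|\bar p_n-p|>\sqrt{2mpt}+t/3\Bigr)\le2e^{-t}.
\]
Apply it for all $(h,x,a,y)$ and $j\ge1$, with $m=2^j$ and $t=2\llnp(2^j)+2\ln(48X^2AH/\delta)$.
The total failure probability is at most $\frac{\delta}{24}\sum_j(j\ln2)^{-2}\le\delta/2$.
For $2^{j-1}\le n<2^j$ we have $m\le2n$ and $t\le n\phi^2$, so $|\bar p_n-p|\le2\sqrt p\,\phi+\phi^2/3$.
This implies $(\sqrt p-\phi)^2\le\bar p_n+4\phi^2/3$, and hence $\sqrt p\le\sqrt{\bar p_n}+7\phi/3$.
Therefore $|\bar p_n-p|\le2\sqrt{\bar p_n}\,\phi+5\phi^2$. Sum over $y$.

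(b) Let $Y_k=H^{-1}\sum_h\bigl(1+n^{k-1}_h(x^k_h,a^k_h)\bigr)^{-1}\in[0,1]$, and let $u_k$ be its mean given the earlier episodes.
Summing a harmonic series for each $(h,x,a)$ gives $\sum_{k\le K}Y_k\le XA(1+\ln K)$.
Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{k\le K}(u_k/2-Y_k)$ is a nonnegative supermartingale starting at $1$.
By Ville's inequality it stays below $2/\delta$ with probability at least $1-\delta/2$, and then $\sum_{k\le K}u_k\lesssim XA\ell_K$ for all $K$.

For $k\le K$, the bound $\beta^k_h\le2\sqrt X\phi+5X\phi^2$ gives $\min\{1,\beta^k_h\}^2\le49X\phi^2\lesssim X\ell_K/(1+n^{k-1}_h)$.
By Cauchy--Schwarz, $U_k\lesssim H^2X\ell_Ku_k$, which proves (b).
\end{proof}

For the rest of this appendix we work on this event.

\subsection{Bounds for Policy Estimation}

\begin{lemma}[Optimism]\label{lem:opt}
For $0\le n\le N$, the cumulative Bellman residual
\[
\Gamma^{k,n}=\sum_h\bigl(\tQ^{k,n}_h-r^n_h-P_h\tV^{k,n}_{h+1}\bigr)(x_h,a_h)
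\]
satisfies $0\le\Gamma^{k,n}\le2c_nHW_k$ on every trajectory.
\end{lemma}
\begin{proof}
Drop the indices $k,n$.
Entropy is at most $\ln A$, so $0\le\tV_{h+1}\le c(H-h)+c-1\le cH$.
By \eqref{eq:eval}, the $h$-th summand is the minimum of $cH\beta_h+(\bar P_h-P_h)\tV_{h+1}$ and $c(H-h+1)-r_h-P_h\tV_{h+1}$.
The first lies in $[0,2cH\beta_h]$ by Lemma~\ref{lem:good}(a), and the second lies in $[0,cH]$.
\end{proof}

\subsection{Duality Gap Analysis}

Fix a target episode $K$, and write $\tau=\tau_K$, $\eta=\eta_K$ and $L=L_\tau$.
We compare all earlier iterates with the single saddle point $(\pi_\tau,\lambda_\tau)$, using
\[
D_k=\E_{\pi_\tau}\bigl[S^k-S^{\pi_\tau}\bigr],\qquad d_k=\tfrac12\|\lambda^k-\lambda_\tau\|^2,\qquad\Phi_k=D_k+d_k .
\]
Transition probabilities cancel in the likelihood ratio, so $D_k$ is the KL divergence between the trajectory laws of $\pi_\tau$ and $\pi^k$.

\begin{lemma}[One Step]\label{lem:step}
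For $k<K$,
\[
\Phi_{k+1}\le\Bigl(1-\frac{\eta_k\tau}2\Bigr)\Phi_k+3HB^2\eta_k^2+\frac{2\eta_k}{\tau}\zeta_k^2,
\qquad\text{where }\zeta_k=B_1(\tau_k-\tau)+2B\sqrt{U_k}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma=(\Gamma^{k,n})_{1\le n\le N}$. We collect the excess regularization and the optimism in
\[
Z=(\tau_k-\tau)S^k+\Gamma^{k,0}+\lambda^k\cdot\Gamma\ \ge0,
\qquad
z=(\tau_k-\tau)\lambda^k+\E_k\Gamma .
\]
The variable $y=1/(A\pi^k_h(a_h\mid x_h))$ has $\E_ky=1$, and $-\ln\pi^k_h(a_h\mid x_h)=\ln A+\ln y\le\ln A+\sqrt y$.
Minkowski's inequality thus gives $\E_k(S^k)^2\le\Hent^2$.
Together with Lemma~\ref{lem:opt}, this shows that $\E_kZ^2\le\zeta_k^2$ and $\|z\|\le\zeta_k$.

\emph{Policy update.}
Put $G_h=\tQ^k_h-\tau_k\ln\pi^k_h$ and $\tV_h=\pi^k_hG_h=\tV^{k,0}_h+\sum_{n\ge1}\lambda^{k,n}\tV^{k,n}_h$.
Then \eqref{eq:pi} reads $\pi^{k+1}_h\propto\pi^k_he^{\eta_kG_h}$.
By induction, the values of $\ln\pi^k_h(\cdot\mid x)$ lie in an interval of length $B/\tau_k$, because $(1-\eta_k\tau_k)B/\tau_k+\eta_kB\le B/\tau_{k+1}$.
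So the values of $G_h(x,\cdot)$ lie in an interval of length $2B$.
Hoeffding's lemma bounds the logarithm of the normalizing constant by $\eta_k\tV_h+\eta_k^2B^2/2$. Hence
\[
D_{k+1}-D_k\le-\eta_k\,\E_{\pi_\tau}\sum_h(G_h-\tV_h)+\tfrac12HB^2\eta_k^2 .
\]
For every policy $\pi$, telescoping gives
\[
\tV_1(x_1)+\E_\pi\sum_h(G_h-\tV_h)=\E_\pi\sum_h(G_h-P_h\tV_{h+1})=\E_\pi\bigl[R^0+\lambda^k\cdot R+\tau S^k+Z\bigr].
\]
For $\pi=\pi^k$ the expectation on the left is zero. Subtracting this case from the case $\pi=\pi_\tau$, we find
\[
\E_{\pi_\tau}\sum_h(G_h-\tV_h)=L(\pi_\tau,\lambda^k)-L(\pi^k,\lambda^k)+\tau D_k-(\E_kZ-\E_{\pi_\tau}Z).
\]
Lemma~\ref{lem:com} with $t=\tau/2$ bounds the last bracket by $\tau D_k/2+\zeta_k^2/\tau$. Therefore
\begin{equation}\label{eq:primal}
D_{k+1}\le\Bigl(1-\frac{\eta_k\tau}2\Bigr)D_k-\eta_k\bigl[L(\pi_\tau,\lambda^k)-L(\pi^k,\lambda^k)\bigr]+\tfrac12HB^2\eta_k^2+\frac{\eta_k}\tau\zeta_k^2 .
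\end{equation}

\emph{Multiplier update.}
The same telescoping gives $\tV^{k,n}_1(x_1)=\E_k[R^n+\Gamma^{k,n}]$ for $n\ge1$.
So \eqref{eq:lam} projects $\lambda^k-\eta_kg$ onto a box, where $g=\nabla_\lambda L(\pi^k,\lambda^k)+z$ and $\|g\|\le\sqrt N(H+\Lambda)\le2B$.
The box contains $\lambda_\tau$, by Lemma~\ref{lem:saddle} and $\tau\le\tau_k$.
Hence $d_{k+1}\le d_k-\eta_kg\cdot(\lambda^k-\lambda_\tau)+2B^2\eta_k^2$.
Since $L$ is quadratic in $\lambda$,
\[
g\cdot(\lambda^k-\lambda_\tau)=L(\pi^k,\lambda^k)-L(\pi^k,\lambda_\tau)+\tau d_k-z\cdot(\lambda_\tau-\lambda^k).
\]
Young's inequality bounds the last product by $\tau d_k/2+\zeta_k^2/\tau$. Therefore
\begin{equation}\label{eq:dual}
d_{k+1}\le\Bigl(1-\frac{\eta_k\tau}2\Bigr)d_k-\eta_k\bigl[L(\pi^k,\lambda^k)-L(\pi^k,\lambda_\tau)\bigr]+2B^2\eta_k^2+\frac{\eta_k}\tau\zeta_k^2 .
\end{equation}
Add \eqref{eq:primal} and \eqref{eq:dual}, and use the saddle-point inequality $L(\pi_\tau,\lambda^k)\ge L(\pi^k,\lambda_\tau)$.
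\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $K\ge k^\star$, $T=K+3$ and $\rho=\eta\tau/2=T^{\gamma-1}/2$.
We first note that $T^\gamma\ge12\ln T$.
Indeed, $y=T^\gamma$ and $c=12/\gamma$ satisfy $y\ge2c\ln c$, and the tangent to $\ln$ at $2c$ gives $c\ln y\le c\ln c+y/2\le y$.

Since $\eta_k\ge\eta$, iterating Lemma~\ref{lem:step} gives
\[
\Phi_K\lesssim e^{-\rho K}\Phi_1+\sum_{k<K}e^{-\rho(K-k)}\Bigl(HB^2\eta_k^2+\frac{\eta_k}\tau B^2U_k+\frac{\eta_k}\tau B_1^2(\tau_k-\tau)^2\Bigr).
\]
Here $\Phi_1\le H\ln A+\Lambda^2/2\lesssim B^2$, and every bracket is $\lesssim H^2B^2T$.
The initial term and the terms with $k\le K/2$ have weight $\lesssim e^{-T^\gamma/4}\le T^{-3}$.
Together they contribute $\lesssim H^2B^2/T\le H^2B^2\eta/\tau$.

For $k>K/2$ we have $\eta_k\le2\eta$ and $\tau_k-\tau\le\tau\bigl(\frac{T}{k+3}-1\bigr)\le2\tau(K-k)/T$.
For the three parts of the bracket we use, in order, $\sum_je^{-\rho j}\lesssim\rho^{-1}$, Lemma~\ref{lem:good}(b), and $\sum_jj^2e^{-\rho j}\lesssim\rho^{-3}$. This gives
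\begin{equation}\label{eq:track}
\Phi_K\lesssim B^2H^2X^2A\,\ell_K^2\,\frac\eta\tau+\frac{B_1^2}{T^{2\gamma}} .
\end{equation}

Lemma~\ref{lem:com} with $Z=H-R^n$, optimized over $t$, gives $V^n(\pi_\tau)-V^n(\pi^K)\le H\sqrt{2\Phi_K}$ for $0\le n\le N$.
With Lemma~\ref{lem:saddle}, we obtain
\[
\err_K\le\frac{\tau\Hent}{\min\{\bgap,1\}}+H\sqrt{2\Phi_K}.
\]
Substituting \eqref{eq:track} proves \eqref{eq:last}.
Each of its three terms contributes at most $\varepsilon/3$ once $K$ exceeds the corresponding term of $F$, so $\err_K\le\varepsilon$ for all $K>F$.
The good event depends on neither $K$ nor $\varepsilon$, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $K$ be a large multiple of $24$, and put $\eta=\eta_K$, $\tau=\tau_K$, $\Delta=K^{-\gamma}$ and $s=\Delta\tau$.
Asymptotic notation refers to $K\to\infty$ with $\gamma$ fixed and is uniform in the episode index; $\Theta(\cdot)$ has positive implied constants.
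Note that $\eta\tau=\Theta(1/(K\Delta))$, and that $\tau=o(\Delta^4)$ because $\gamma<1/20$.

\paragraph{Environment Construction.}
The actions are $0$ and $1$, and
\[
r^0=\bigl(\tfrac12,\ \tfrac12-\tfrac\Delta2\bigr),\qquad r^1=\bigl(\tfrac14-s,\ \tfrac34-s\bigr),\qquad b=\tfrac14 .
\]
A policy that plays action $1$ with probability $p$ has constraint slack $p/2-s$ and optimality gap $\Delta(p-2s)/2$.
The choice $p=1/2+2s$ gives $\bgap=1/4$.
Let $p_k=\pi^k(1)$ and $\theta_k=\ln\frac{p_k}{1-p_k}$. The updates become
\begin{align}
\theta_{k+1}&=(1-\eta_k\tau_k)\theta_k+\eta_k\Bigl(\frac{\lambda^k-\Delta}2+O\bigl(\beta^k(0)+\beta^k(1)\bigr)\Bigr),\label{eq:th}\\
\lambda^{k+1}&=\clip_k\bigl[(1-\eta_k\tau_k)\lambda^k+\eta_k(s-\xi_k)\bigr],\qquad0\le\xi_k\le p_k+\beta^k(0),\label{eq:la}
\end{align}
where $\xi_k=\tV^{k,1}_1-r^1(0)$.
By induction $\lambda^k\le s/\tau_k$, so the upper clip is inactive for $k\le4K$.
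As in the proof of Lemma~\ref{lem:step}, $|\theta_k|\le B/\tau_k$ and $|\theta_{k+1}-\theta_k|\le2B\eta_k$, where now $B=O(1)$.

\paragraph{Step 1: The bonuses become negligible.}
For $k\le K$, Lemma~\ref{lem:saddle} gives $0\le\lambda_{\tau_k}\le s/\tau_k\le\Delta$.
So the log-odds $(\lambda_{\tau_k}-\Delta)/(2\tau_k)$ of $\pi_{\tau_k}$ lie in $[-\Delta/(2\tau_k),0]$.
Thus $\pi_{\tau_k}(0)\ge1/2$, and $\pi_{\tau_k}(1)\ge1/3$ as long as $k+3\le\Delta^{-5}$.
On the good event, \eqref{eq:track} with target episode $k$ and Pinsker's inequality give $|p_k-\pi_{\tau_k}(1)|\le1/12$ for $k\ge k_0$, where $k_0$ depends only on $\gamma$.

Apply the Azuma--Hoeffding inequality to $\sum_{j\le k}(\mathbf 1\{a^j_1=1\}-p_j)$ at $k=\lfloor\Delta^{-5}\rfloor-3\le K^{1/4}$ and at $k=K/8$.
With probability at least $3/4-o(1)\ge1/2$, by episode $K/8$ action $0$ has been played $\Omega(K)$ times and action $1$ has been played $\Omega(\Delta^{-5})$ times.
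Then, for $k\in I:=[K/8,4K]$,
\[
\beta^k(0)=O\bigl(\sqrt{\ln K/K}\bigr)=o(\tau\Delta^2),\qquad\beta^k(1)=O\bigl(\Delta^{5/2}\sqrt{\ln K}\bigr)=o(\Delta^2).
\]
The rest of the proof is deterministic on this event.

\paragraph{Step 2: The multiplier overshoots.}
Suppose that $v_{j+1}=(1-\eta_j\tau_j)v_j+f_j$ for $i\le j<k$, where $i,k\in I$, $k-i\ge K/12$ and $v_i=O(K)$.
Since $\eta_j\tau_j=\Theta(1/(K\Delta))$ on $I$, the weights $w_j=\prod_{j<l<k}(1-\eta_l\tau_l)$ lie between two geometric sequences. Hence
\begin{equation}\label{eq:filter}
v_k=\sum_{i\le j<k}w_jf_j+O\bigl(e^{-\Omega(1/\Delta)}\bigr),\qquad\sum_jw_j=\Theta(K\Delta),\qquad\sum_j(k-j)w_j=\Theta(K^2\Delta^2).
\end{equation}
The error term is smaller than every power of $1/K$.

For $k\le K/2$ we have $\lambda^k\le\Delta\tau/\tau_k\le0.9\Delta$.
So \eqref{eq:th} and \eqref{eq:filter} give $\theta_k\le-\Omega(\Delta/\tau)<-\ln K$ on $[K/4,K/2]$.
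Let $m$ be the first $k\in[K/2,2K]$ with $\theta_k\ge-\ln K$, or $m=2K$ if there is none.
For $K/4\le k<m$ we have $p_k\le1/K$.
Thus $\xi_k=o(\tau\Delta^2)<s$, and \eqref{eq:la} involves no clipping.

Define $y_1=0$ and $y_{k+1}=(1-\eta_k\tau_k)y_k+\eta_ks$.
Applying \eqref{eq:filter} to $\lambda^k-y_k$ gives $\lambda^k=y_k+o(\Delta^2)$ on $[K/3,m]$.
The lag $v_k=s/\tau_k-y_k$ obeys the recursion above with $f_k=s/\tau_{k+1}-s/\tau_k=\Theta(\Delta/K)$.
So on $[K/4,4K]$ we have $v_k=\Theta(\Delta^2)$ and $y_{k+1}-y_k=\eta_k\tau_kv_k=\Theta(\Delta/K)$. Consequently
\[
\lambda^j=\lambda^m-\Theta\bigl((m-j)\Delta/K\bigr)+o(\Delta^2)\qquad(K/3\le j\le m).
\]
Insert this in \eqref{eq:th} and apply \eqref{eq:filter} from $i=K/3$ to $k=m$.
The weighted mean of $m-j$ is $\Theta(K\Delta)$, so
\[
\theta_m=\Theta(1/\tau)\cdot\bigl(\lambda^m-\Delta-\Theta(\Delta^2)\bigr).
\]
If $m=2K$, then $\lambda^m=(2^{1/5}+o(1))\Delta$, and this formula gives $\theta_m>0$.
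Thus $\theta_m\ge-\ln K$ in every case.
Since $\tau\ln K=o(\Delta^2)$, the same formula now gives $\lambda^m-\Delta\ge\Omega(\Delta^2)$.

\paragraph{Step 3: The overshoot causes mistakes.}
Let $m'=m+\lceil\Delta^{-5/2}/\eta\rceil\le3K$, and suppose that $p_k\le\Delta^5$ on $[m,m']$.
Because $\tau_k\lambda^k\le s$, each step lowers $\lambda^k$ by at most $\eta_k\xi_k=O(\eta\Delta^5)$.
The total decrease is $O(\Delta^{5/2})$, so $\lambda^k-\Delta\ge\Omega(\Delta^2)$ throughout $[m,m']$.
As $\theta_k<0$ there, \eqref{eq:th} gives $\theta_{k+1}-\theta_k\ge\Omega(\eta\Delta^2)$.
Then $\theta_{m'}\ge-\ln K+\Omega(\Delta^{-1/2})>0$, a contradiction.

Hence $p_k>\Delta^5$ for some $k\in[m,m']$.
Since $|\ln p_{j+1}-\ln p_j|\le|\theta_{j+1}-\theta_j|=O(\eta)$ for $j\ge k$, we have $p_j\ge\Delta^5/2$ for $\Omega(1/\eta)$ consecutive episodes.
As $s=o(\Delta^5)$, the optimality gap in each of them exceeds $\varepsilon:=\Delta^6/5$.
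Finally, $1/\eta\ge K^{3/4}=(5\varepsilon)^{-1/(8\gamma)}$. \qed

\end{document}
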